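# The Price of Convexity in Beta Regression: A Convex Loss with 99% Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative log-likelihood of Beta regression is not convex in the regression coefficients, which is the main obstacle in the analysis of its $\ell_1$-penalized version. We ask how much efficiency must be given up to remove the non-convexity. We construct a Fisher-consistent loss that is convex in the linear predictor and involves no tuning constant, pilot estimate or knowledge of the design. For known precision, its asymptotic efficiency relative to maximum likelihood is at least 99%, simultaneously for all designs, coefficient vectors and precisions. It is at least 92.5% if the precision is estimated, even as a function of covariates. Conversely, every convex loss misses full efficiency on some design, by a margin that does not depend on the precision. With an $\ell_1$-penalty, the new loss gives a convex program whose solutions have $\ell_1$-error $O(s\sqrt{\log(p)/n})$, with no bound on the linear predictor.

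## 1 Introduction

Beta regression [5] is a standard model for a response in the unit interval. Its mean is specified as in logistic regression, but its negative log-likelihood is not convex. Ramezani and Slawski [16] identify this as the central difficulty in the high-dimensional case. Their error bound for the $\ell_1$-penalized likelihood covers stationary points near the target, and they note that their algorithm is not guaranteed to find one. For $p>n$, they start the algorithm from a convex fit, namely logistic regression applied to the proportions.

This suggests a question: *could a well-chosen convex loss replace the Beta likelihood altogether?* The logistic loss cannot, since its efficiency can be arbitrarily close to zero. A replacement has to work for U-shaped, highly skewed and nearly Gaussian responses. It must also weight observations correctly against each other, whatever the design.

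We show that such a loss exists. It is obtained by discarding the negative part of the second derivative of the negative log-likelihood and recalibrating the linear predictor. The squared $L^2$-distance between the new score and the likelihood score never exceeds $1/100$ of the Fisher information. This yields efficiency of at least 99% for every design, and a companion bound yields 92.5% when the precision is estimated. We also show that 100% is unattainable, and we bound the error of the $\ell_1$-penalized estimator.

*Related work.* The closest work is by Feng, Kao, Xu and Samworth [3], who find the most efficient convex loss in linear regression with an arbitrary error density. For Cauchy errors, its efficiency is about 0.878. We follow them in measuring the cost of convexity by an $L^2$-distance between scores, which is closely tied to Godambe's criterion [6]. Their solution relies on the location structure, under which the design factors out of the variance and a single monotone function has to be chosen. Beta regression lacks this structure, and there is a separate unbiasedness constraint for each value of the linear predictor.

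Continuing a loss along its tangent goes back to Huber [7]. Restoring Fisher consistency by reparameterization is known from robust estimation [4], including for Beta regression [17]. Known convex alternatives to the likelihood are the fractional logit loss [15] and the matching loss construction of [1]. The former is compared with Beta regression by simulation in [12]. We show in §3 that both have worst-case efficiency zero. The paper [9] obtains a concave log-likelihood by changing the response distribution and the link, whereas we keep the model. Stationary points of non-convex objectives are studied in [2, 10, 13]. To our knowledge, no convex loss for Beta regression was previously known to have efficiency bounded away from zero over all designs.

*Outline.* The loss is constructed in §2. The results are stated in §3 and proved in the appendix. Limitations are discussed in §4.

**Notation.** Table 1 lists functions of the linear predictor $t$ and the precision $\phi$, whose arguments we often omit. We write $\Psi$ for the digamma function, $x_\pm=\max\{\pm x,0\}$, and $\preceq$ for the positive semidefinite order. Constants $c_\phi,C_\phi>0$ depend only on $\phi$ and may change between occurrences.

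| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mu$ | $e^t/(1+e^t)$ | $q$ | $1-\mu$ |
| $a,\ b$ | $\phi\mu,\ \phi q$ | $\theta$ | $\mu-q$ |
| $w$ | $\phi\mu q$ | $m$ | $\Psi(a)-\Psi(b)$ |
| $J(x)$ | $x^2\Psi'(x)$ | $I$ | $\mu^2J(b)+q^2J(a)$ |

*Table 1: Recurring symbols. Note that $w'=-\theta w$ and $I=w^2\{\Psi'(a)+\Psi'(b)\}=wm'$.*

## 2 Methodology

### 2.1 Approach

We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^p\times(0,1)$ with

$$Y_i\mid X_i\sim\mathsf{Beta}\big(\phi^*\mu(X_i^\top\beta^*),\ \phi^*q(X_i^\top\beta^*)\big),\qquad 1\le i\le n. \tag{1}$$

An intercept may be included in $X_i$. At linear predictor $t$, the variable $Z=\log\{Y/(1-Y)\}$ has the log-concave density

$$f_t(z)=\frac{\Gamma(\phi)}{\Gamma(a)\Gamma(b)}\,\frac{e^{az}}{(1+e^z)^{\phi}}. \tag{2}$$

We write $\mathbf P_t$ and $\mathbf E_t$ for this law, which is stochastically increasing in $t$. The derivatives of the negative log-likelihood are

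$$S(t,z):=-\partial_t\log f_t(z)=w(m-z),\qquad \dot S(t,z):=\partial_tS(t,z)=I-\theta S(t,z). \tag{3}$$

Here $I=\mathbf E_tS^2$ is the Fisher information. By (F1) in the appendix,

$$(1+\theta^2)/2\le I\le 1+w. \tag{4}$$

For every $t\ne0$, $\dot S$ is negative on a half-line of responses, and this can create local minima. Take the observations $(X,Z)=(1,K)$ and $(1/3,-2K)$. Up to a constant, the negative log-likelihood is $\phi K\{2\mu(\beta/3)-\mu(\beta)\}$ plus a coercive function that does not involve $K$. The term in braces is larger at $\beta=-2$ than at $\beta=-6$ or $\beta=2$, so there are at least two local minima for large $K$. Placing a copy on each coordinate axis, as in [1], gives $2^p$ of them.

**Convex scores.** Fix $\phi$. A *convex score* is a measurable function $h(t,z)$ that is non-decreasing in $t$ and satisfies $\mathbf E_th(t,Z)=0$ and $0<\mathbf E_th(t,Z)^2<\infty$ for all $t$. Its antiderivative in $t$ is a convex, Fisher-consistent loss. Evaluating $h$ and $S$ at $(X^\top\beta^*,Z)$, put

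$$A=\mathbf E[hS\,XX^\top],\qquad V=\mathbf E[h^2XX^\top],\qquad \mathcal I=\mathbf E[S^2XX^\top]. \tag{5}$$

The sandwich covariance of the associated estimator is $A^{-1}VA^{-1}$, and the Cramér–Rao bound is $\mathcal I^{-1}$. The *efficiency* $\operatorname{eff}(h)$ is the largest $e$ such that $AV^{-1}A\succeq e\,\mathcal I$. It is the variance ratio for the least favorable linear combination of the coefficients.

**The proposed loss.** First remove the negative curvature:

$$\bar S(t,z)=S(0,z)+\int_0^t\dot S(u,z)_+\,du. \tag{6}$$

This function is monotone in $t$, but it is biased. Subtracting the bias could destroy monotonicity, so we shift the argument instead. Define $\tau(t)$ and $g=g_\phi$ by

$$\mathbf E_t\,\bar S(\tau(t),Z)=0,\qquad g(t,z)=\bar S(\tau(t),z). \tag{7}$$

**Lemma 1.** *Equation (7) has a unique solution $\tau(t)$. The function $\tau$ is odd, increasing and continuously differentiable, and $0\le\tau(t)\le t$ for $t\ge0$. The function $g$ is a convex score.*

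With $\rho_\phi(t,z)=\int_0^tg_\phi(u,z)\,du$ and $\lambda\ge0$, the estimator for known precision is

$$\widehat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\{L_n(\beta)+\lambda\|\beta\|_1\},\qquad L_n(\beta)=\frac1n\sum_{i=1}^n\rho_{\phi^*}(X_i^\top\beta,Z_i). \tag{8}$$

**Unknown precision.** We allow $\phi_i=\exp(\widetilde X_i^\top\gamma)$ for covariates $\widetilde X_i$. The choice $\widetilde X_i\equiv1$ gives model (1). We keep the likelihood equation for $\gamma$ and solve

$$\sum_{i=1}^nX_i\,g_{\phi_i}(X_i^\top\beta,Z_i)=0,\qquad \sum_{i=1}^n\nabla_\gamma\log f_{X_i^\top\beta,\,\phi_i}(Z_i)=0. \tag{9}$$

### 2.2 Optimization

The integral (6) has a simple form. For $t\ge0$, the series for $\Psi$ gives

$$S(t,z)=\sqrt{1-4w/\phi}\ \sum_{k\ge0}\frac{w}{w+k+k^2/\phi}-wz.$$

The first term is a product of two non-negative concave functions of $w$, one decreasing and one increasing. Hence $S$ is concave in $w$ and unimodal in $t\ge0$, so that $\bar S(t,z)=\max_{0\le u\le t}S(u,z)$. In other words, (6) follows the negative log-likelihood outwards from the origin and continues along the tangent if it meets an inflection point.

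The function $\tau$ does not depend on the data and can be tabulated by one-dimensional quadrature. Problem (8) is smooth and convex apart from the penalty, so the proximal gradient steps of [16] apply with $\rho_\phi$ as the loss. If a constant precision is unknown, these steps can be alternated with the likelihood update for $\phi$, which is also a convex problem. For $\lambda=0$, the fixed points solve (9).

## 3 Analysis

The main result compares $g$ with the likelihood score.

**Theorem 1.** *For all $\phi>0$ and $t\in\mathbb R$,*

$$\mathbf E_t\{g(t,Z)-S(t,Z)\}^2\le\min\big\{0.01\,I,\ \ 0.075\,(1+\phi)\mu q\big\}. \tag{10}$$

The quantity $(1+\phi)\mu q$ is a lower bound on the information about $t$ that remains when $\phi$ is a nuisance parameter. Since (10) holds for each $t$, it can be integrated against any design.

**Assumptions.**

- **(A1)** The vector $X$ is sub-Gaussian: $\sup_{\|v\|_2=1}\|X^\top v\|_{\psi_2}\le C_X$.
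- **(A2)** The smallest eigenvalue of $\mathbf E[XX^\top]$ is at least $\kappa>0$.

**Theorem 2.** *Let $p$ be fixed, let $\lambda=0$, and assume (A1) and (A2).*

*(a) If $\phi^*$ is known, then (8) has a solution with probability tending to one. Any choice of solutions satisfies $\sqrt n(\widehat\beta-\beta^*)\to N(0,\Sigma)$ in distribution, where*

$$\Sigma\preceq\mathcal I^{-1}/0.99 .$$

*(b) Let the precisions be $\exp(\widetilde X_i^\top\gamma^*)$. Suppose that the $(X_i,\widetilde X_i)$ are i.i.d. and bounded, and that $\mathbf E[\widetilde X\widetilde X^\top]$ is non-singular. Then (9) has a consistent sequence of solutions. Every such sequence is asymptotically normal at rate $\sqrt n$, with covariance*

$$\Sigma\preceq\mathcal I^{-1}/0.925,$$

*where $\mathcal I$ now denotes the joint Fisher information for $(\beta,\gamma)$.*

Asymptotic standard errors thus exceed those of maximum likelihood by at most 0.51% in case (a) and 4% in case (b). The tail conditions are needed only for the limit theorem. The inequality $\operatorname{eff}(g)\ge0.99$ holds whenever $\mathbf E[XX^\top]$ is finite and non-singular.

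The known convex losses have no such guarantee. In the intercept-only model, the fractional logit score $\mu(t)-y$ has efficiency $(1+\phi)\mu q/I$. By (4), this tends to zero as $|t|\to\infty$. For the matching score $m(t)-z$, take $p=1$, $\beta^*=1$ and $\mathbf P(X=t_j)\propto w(t_j)/\{t_j^2I(t_j)\}$ for $j=1,2$. Then (5) gives the efficiency $4w(t_1)w(t_2)/\{w(t_1)+w(t_2)\}^2$, which tends to zero as $t_2\to\infty$.

Some loss of efficiency is unavoidable, even as $\phi\to\infty$.

**Theorem 3.** *There is a universal constant $c_0>0$ with the following property. For every $\phi^*>0$ there is a two-point design, with $p=1$ and $\beta^*=1$, on which $\operatorname{eff}(h)\le1-c_0$ for every convex score $h$.*

Together, these results show that for every $\phi^*>0$,

$$0.99\ \le\ \sup_{h}\ \inf_{\text{design},\,\beta^*}\operatorname{eff}(h)\ \le\ 1-c_0 .$$

We finally return to the high-dimensional problem of [16], again with known precision.

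**Theorem 4.** *Assume (A1) and (A2), let $p\ge2$, and let $\beta^*$ have at most $s\ge1$ non-zero entries. There are constants $C_1,C_2$, depending only on $(\phi^*,C_X,\kappa)$, such that the following holds. If $n\ge C_1\log^2p$ and $C_1\sqrt{\log(p)/n}\le\lambda\le1/(C_1\sqrt s)$, then (8) has a solution, and with probability at least $1-3/p$ every solution satisfies*

$$\|\widehat\beta-\beta^*\|_2\le C_2\sqrt s\,\lambda,\qquad\|\widehat\beta-\beta^*\|_1\le4C_2\,s\lambda .$$

For the penalized likelihood, Theorem 1 of [16] gives the $\ell_1$-rate $s\log(n)\sqrt{\log(p)/n}$. It applies to stationary points in a ball around $\beta^*$ on which $X^\top\beta$ is almost surely bounded, a condition that excludes Gaussian predictors. For the estimator (8), neither the ball nor the boundedness condition is needed, and the factor $\log n$ is absent. The constants do not depend on the size of $\beta^*$.

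## 4 Conclusion

The non-convexity of Beta regression in its coefficients can be removed at an efficiency cost of at most 1% for known precision and 7.5% for estimated precision. The worst-case cost is never zero.

We do not claim that these constants are optimal, and the exact minimax efficiency remains open. Theorem 3 concerns fixed losses of the linear predictor and the response, so it does not restrict two-stage methods that use a pilot estimate. Our loss is convex in $\beta$ for fixed $\phi$, and we do not claim that (9) has a unique solution. The efficiency statements are for fixed $p$. Extending them to debiased estimators in high dimensions, and to other links, would be of interest.

## Appendix

### Proof of Lemma 1

We have $f_{-t}(-z)=f_t(z)$, and both $S$ and $\bar S$ change sign under $(t,z)\mapsto(-t,-z)$. Here and in the later proofs, it therefore suffices to treat $t\ge0$.

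For $u>0$, (3) reads $\dot S(u,z)=\theta(u)w(u)\{z-z_0(u)\}$, where $z_0=m-I/(\theta w)$. Hence $\bar S=S+N$ with

$$N(t,z)=\int_0^t\theta(u)w(u)\{z_0(u)-z\}_+\,du\ \ge0 . \tag{11}$$

In particular, $\bar S$ is strictly decreasing in $z$. By (6), it grows at most linearly in $z$.

The function $G(u,t)=\mathbf E_t\bar S(u,Z)$ has the continuous partial derivatives

$$\partial_uG=\mathbf E_t\dot S(u,Z)_+>0,\qquad\partial_tG=-\mathbf E_t[\bar S(u,Z)S(t,Z)]<0 .$$

The first sign holds because $\dot S(u,m(u))=I(u)>0$. The second holds because two strictly decreasing functions of $Z$ have positive covariance. Finally, $G(0,t)=-w(0)m(t)\le0\le\mathbf E_tN(t,Z)=G(t,t)$. The claims follow from the intermediate value and implicit function theorems. ∎

### Proof of Theorem 1

At $t=0$ we have $g=S$, so fix $t>0$. Then $g-S=N-D$, where

$$D=\int_{\tau(t)}^t\theta(u)w(u)\{Z-z_0(u)\}_+\,du\ge0,\qquad\mathbf E_tD=\mathbf E_tN .$$

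The proof has three steps.

1. Bound $N$ by a quadratic function of $\xi=-a\log Y$.
2. Compare $\xi$ with a mixture of Gamma variables.
3. Bound the second moment of $D$ through its mean.

Throughout, we use

$$\delta=\frac1{1+\phi}=\frac q{q+b},\qquad\zeta=\frac{1+\delta}2,\qquad\sigma=\frac\theta\mu=1-\frac q\mu,\qquad\Delta=9.6(1+\delta)+26b .$$

*Step 1.* Write $U=-\log y=\log(1+e^{-z})$, and define

$$U_1(u)=\frac{\zeta+2b(u)}{\phi-2b(u)},\qquad z_1(u)=-\log(e^{U_1(u)}-1).$$

The function $U_1$ is decreasing, with $U_1(0+)=\infty$. Lemma A.1 gives $z_0\le z_1$. Thus $N\le N_1$, where $N_1$ is (11) with $z_1$ in place of $z_0$.

Put $W=\zeta+2b$ and $\eta=(a-b)U$. If $\eta\le W$, then $U\le U_1(t)$ and $N_1=0$. Otherwise, let $u\in(0,t)$ solve $U_1(u)=U$, and write $b'=b(u)$. Solving for $b'$ gives $2(b'-b)=(\eta-W)/(1+U)$. Moreover,

$$w(u)-w(t)=(b'-b)(\phi-b-b')/\phi\le\theta(b'-b).$$

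Using $w'=-\theta w$ and $1-e^{-U}\ge U/(1+U)$, we obtain

$$\frac{dN_1}{dU}=\frac{w(u)-w(t)}{1-e^{-U}}\le\frac\theta2\cdot\frac{\eta-W}U .$$

Integrate this inequality, and apply Lemma A.2 with $r=\eta/W$ and $\alpha=b/W\le1/2$. For $\eta\ge W$, the result is

$$N\le\frac\theta2\Big(\eta-W-W\log\frac\eta W\Big)\le\frac{\theta W(\eta-b)^2}{2(3.1W-b)^2}.$$

Now $2(3.1W-b)^2/W\ge19.22W-12.4b\ge\Delta$. Since $\eta=\sigma\xi$ and $\theta=\mu\sigma$ with $0<\sigma<1$, it follows for every response that

$$N\le\frac{\mu\sigma^3}\Delta(\xi-b)_+^2\qquad\text{and}\qquad N\le\xi/2 . \tag{12}$$

*Step 2.* Multiplying the Beta density by $y+(1-y)$ shows that

$$\mathsf{Beta}(a,b)=\mu\,\mathsf{Beta}(a+1,b)+q\,\mathsf{Beta}(a,b+1).$$

Under the two components, divide the density of $\xi=aU$ by the unit-scale Gamma densities with shapes $b$ and $b+1$, respectively. Up to constants, the ratios are

$$\frac U{e^U-1}\Big(\frac{1-e^{-U}}U\Big)^b\qquad\text{and}\qquad\Big(\frac{1-e^{-U}}U\Big)^b .$$

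Both are decreasing. Therefore $\xi$ is stochastically smaller than a variable $\xi'$ with law $\mu\,\mathsf{Gamma}(b)+q\,\mathsf{Gamma}(b+1)$.

About the point $b$, these Gamma laws have second moments $b$ and $b+2$, and fourth moments $3b^2+6b$ and $3b^2+26b+24$. By (12),

$$\mathbf E_tN\le\frac{\mu\sigma^3}\Delta(b+2q),\qquad\mathbf E_tN^2\le\frac{\mu^2\sigma^6}{\Delta^2}\{3b^2+6b+q(20b+24)\}. \tag{13}$$

*Step 3.* Let $0<u\le t$. Stochastic monotonicity, Cantelli's inequality and (4) give

$$\mathbf P_t\{Z\le z_0(u)\}\le\mathbf P_u\Big\{S(u,Z)\ge\frac{I(u)}{\theta(u)}\Big\}\le\frac{\theta(u)^2}{\theta(u)^2+I(u)}\le\frac12 .$$

Conditionally on being positive, $Z-z_0(u)$ is log-concave. By (F2),

$$\mathbf E_t\{Z-z_0(u)\}_+^2\le4\big[\mathbf E_t\{Z-z_0(u)\}_+\big]^2 .$$

Minkowski's integral inequality now yields $\mathbf E_tD^2\le4(\mathbf E_tD)^2=4(\mathbf E_tN)^2$.

*Combining the steps.* Let $H=\mathbf E_t(g-S)^2$. Since $N,D\ge0$, we have $(N-D)^2\le N^2+D^2$, and so

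$$H\le\frac{\mu^2\sigma^6}{\Delta^2}\,(7b^2+6b+36bq+24q+16q^2).$$

Also $\sigma^{-1}=1+q/(1-2q)\ge1+q+2q^2$, which gives $\sigma^{-6}\ge1+6q+27q^2$. Consequently,

$$100H\le\frac{\mu^2}{\Delta^2}(700b^2+600b+T),\qquad T=\sigma^6(2400q+1600q^2). \tag{14}$$

We first prove the second bound in (10). Put $\nu=b+q=(1+\phi)q$. Use $T\le2400q$, the identity $6b+24q=6\nu(1+3\delta)$, and $1+3\delta\le\frac98(1+\delta)^2$. Then

$$H\le\mu^2\nu\,\frac{6.75(1+\delta)^2+7b}{92(1+\delta)^2+499b}\le0.075\,\mu\nu .$$

For the first bound, note that $I\ge\mu^2J(b)$. By (14), it suffices to show

$$T\ \le\ 75+\min\{69,\,780q\}\ \le\ J(b)\Delta^2-700b^2-600b . \tag{15}$$

Since $1-\sigma\ge q+q^2$, we have $T\le2400(1-\sigma)\sigma^6\le2400\cdot6^6/7^7<136$. Furthermore,

$$(75+780q)(1+6q+27q^2)-2400q-1600q^2\ge75-1170q+5105q^2>0,$$

because $1170^2<4\cdot75\cdot5105$. This proves the left inequality in (15).

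For the right inequality, let $\Delta_0=9.6+26b$, so that $\Delta^2\ge\Delta_0^2+19.2\,\delta\Delta_0$. By (F1), $J(b)\ge1+b^2/(1+b)$. Also $\Delta_0^2\ge(1+b)(92+400b)$. Hence

$$J(b)\Delta_0^2-700b^2-600b\ge92-101b+68b^2+400b^3\ge75 .$$

The last step uses the tangent at $b=1/4$, namely $68b^2+400b^3\ge109b-16.75$. Next,

$$J(b)\Delta_0\ge9.6+26b+9.6b^2\ge3.6+41b,$$

because $15^2<4\cdot9.6\cdot6$. It follows that

$$19.2\,\delta J(b)\Delta_0\ge\frac{q\cdot69+b\cdot780q}{q+b}\ge\min\{69,\,780q\}.$$

Adding the two bounds proves (15). ∎

### Proof of Theorem 2

Let $\vartheta=\beta$ in case (a) and $\vartheta=(\beta,\gamma)$ in case (b). Let $\mathsf S_\vartheta$ be the gradient of the negative log-likelihood of one observation. Let $\mathsf G_\vartheta$ be the same vector with the block $XS$ replaced by $Xg$. At the true value $\vartheta^*$, put $A=\mathbf E[\mathsf G\mathsf S^\top]$ and $V=\mathbf E[\mathsf G\mathsf G^\top]$. The matrix $\mathcal I=\mathbf E[\mathsf S\mathsf S^\top]$ is positive definite, since the Beta family has full rank and the second moment matrices of the covariates are non-singular.

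*The covariance bound.* Set

$$R=\mathbf E[(\mathsf G-\mathsf S)(\mathsf G-\mathsf S)^\top]=V-A-A^\top+\mathcal I .$$

In case (a), Theorem 1 gives $R\preceq\varepsilon\mathcal I$ with $\varepsilon=0.01$.

In case (b), split a vector $v$ as $(v_1,v_2)$ and condition on the covariates. Differentiating $\mathbf EY=\mu$ gives $\operatorname{Cov}(v^\top\mathsf S,Y)=-\mu q\,X^\top v_1$. Since $\operatorname{Var}Y=\mu q/(1+\phi)$, the Cauchy–Schwarz inequality yields

$$v^\top\mathcal Iv\ge\mathbf E[(1+\phi)\mu q\,(X^\top v_1)^2].$$

Theorem 1 therefore gives $R\preceq\varepsilon\mathcal I$ with $\varepsilon=0.075$.

In both cases, $A+A^\top\succeq V+(1-\varepsilon)\mathcal I$ is positive definite. Thus $A$ is invertible, and so is $V\succeq A\mathcal I^{-1}A^\top$. Expanding $(A-V)^\top V^{-1}(A-V)\succeq0$ gives

$$A^\top V^{-1}A\succeq A+A^\top-V=\mathcal I-R\succeq(1-\varepsilon)\mathcal I .$$

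This is the asserted bound for $\Sigma=A^{-1}VA^{-\top}$.

*The limit distribution.* Near $\vartheta^*$, the map $\vartheta\mapsto\mathsf G_\vartheta$ has a square-integrable Lipschitz constant. In case (a), this follows from Lemma A.3(ii) and (A1).

In case (b), $(t,\phi)$ stays in a compact set. There $\bar S$ has Lipschitz constant $C(1+|z|)$ in $(t,\phi)$, by (6). The function $G$ in the proof of Lemma 1 is locally Lipschitz in $(u,t,\phi)$, and $\partial_uG$ is locally bounded away from zero. Since $|\tau(t)|\le|t|$, it follows that $\tau$ is locally Lipschitz in $(t,\phi)$. The $\gamma$-block is affine in $\log Y$ and $\log(1-Y)$ with smooth coefficients, so the claim holds in this case too.

Conditionally on the covariates, unbiasedness gives

$$\mathbf E_{\vartheta^*}\mathsf G_\vartheta=\mathbf E_{\vartheta^*}[\mathsf G_\vartheta(1-f_\vartheta/f_{\vartheta^*})].$$

In an exponential family, $1-f_\vartheta/f_{\vartheta^*}=\mathsf S^\top(\vartheta-\vartheta^*)+o(\|\vartheta-\vartheta^*\|)$ in $L^2$. By dominated convergence over the covariates, $\vartheta\mapsto\mathbf E\mathsf G_\vartheta$ has derivative $A$ at $\vartheta^*$.

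Thus $(\vartheta-\vartheta^*)^\top\mathbf E\mathsf G_\vartheta>0$ on every sufficiently small sphere around $\vartheta^*$. By the uniform law of large numbers, the same holds for the sample mean with probability tending to one. Brouwer's theorem then gives a root inside the sphere. In case (a), convexity shows that all minimizers lie inside it.

Theorem 5.21 of [18] states that consistent roots are asymptotically normal with covariance $A^{-1}VA^{-\top}$, provided the estimating function is square integrable, has a square-integrable local Lipschitz constant, and has a mean with non-singular derivative $A$. We have verified these conditions. ∎

### Proof of Theorem 3

Write $\phi=\phi^*$. Choose $0<t_1<t_2$ with $q(t_j)=1/\{3j(1+\phi)\}$, and let $\mathbf P(X=t_j)\propto t_j^{-2}$. A subscript $j$ denotes evaluation at $t_j$. All $O(1)$ terms below are bounded by universal constants.

For a convex score $h$ and $u>t$ close to $t$, we have $\mathbf E_uh(t,Z)\le\mathbf E_uh(u,Z)=0$. Differentiating at $u=t$ gives $\mathbf E_t[hS]\ge0$. Hence (5) implies

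$$1-\operatorname{eff}(h)=\min_{k\ge0}\frac{\mathbf E_{t_1}(kh_1-S_1)^2+\mathbf E_{t_2}(kh_2-S_2)^2}{I_1+I_2}.$$

The denominator is at most $8/3$, by (4). Since $h_1\le h_2$, the two squares sum to at least $1/2$ wherever $S_1-S_2\ge1$. It remains to bound the integral of $\min\{f_{t_1},f_{t_2}\}$ over that set from below.

Let $\epsilon=\phi/(1+\phi)$ and $v=-\phi\log y$, and suppose that $v\ge1$. We have $w_j\le b_j\le1/3$, $w_1-w_2\ge\epsilon/18$, and $\Psi(a_j+1)=\log(1+\phi)+O(1)$. The recurrence for $\Psi$ gives

$$S_j=\theta_j+w_j\{\Psi(a_j+1)-\Psi(b_j+1)-z\}=w_j\{\log(1+\phi)-z\}+O(1).$$

From $-z=\log(e^{v/\phi}-1)$ and $e^x-1\ge xe^{x/2}$, we get

$$\log(1+\phi)-z\ge\log v+\frac v{2\phi}\ge\frac{\log v}\epsilon .$$

So $S_1-S_2\ge\frac1{18}\log v-O(1)$, which is at least one for $v\ge K$, with $K\ge1$ universal.

Under $\mathbf P_{t_j}$, the density of $v$ is

$$\mu_jq_j\,\frac{\Gamma(\phi+1)}{\Gamma(a_j+1)\Gamma(b_j+1)}\,e^{-\mu_jv}(1-e^{-v/\phi})^{b_j-1}.$$

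By convexity of $\log\Gamma$, the ratio of Gamma functions is at least $c(1+\phi)^{b_j}$. Since $1-e^{-v/\phi}\le2v/(1+\phi)$, the last factor is at least $(1+\phi)^{1-b_j}/(2v)$. Both densities therefore exceed $c'e^{-v}/v$, with $c'>0$ universal. Integrating over $v\ge K$ finishes the proof. ∎

### Proof of Theorem 4

We use the restricted strong convexity argument of [14], with standard concentration inequalities from [19]. Constants $c,C$ depend only on $(\phi^*,C_X,\kappa)$.

As $t\to\pm\infty$, we have $S(t,z)\to\pm1$. By (11) and Lemma A.3(i), each $\rho(\cdot,z)$ is therefore bounded below. So (8) has a solution.

*The gradient.* With probability at least $1-1/p$, we have $\max_jn^{-1}\sum_iX_{ij}^2\le C$ and $\max_{i,j}|X_{ij}|\le C\sqrt{\log(np)}$. Condition on such a design. Lemma A.3(iii) and Bernstein's inequality give

$$\mathbf P\{\|\nabla L_n(\beta^*)\|_\infty>\lambda/2\}\le2p\exp\Big[-c\min\Big\{n\lambda^2,\frac{n\lambda}{\sqrt{\log(np)}}\Big\}\Big].$$

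Since $n\ge\log^2p$ implies $\log(np)\log p\le2n$, this is at most $1/p$ for large $C_1$.

*The curvature.* Let $\chi_i$ be the indicator of $|S(X_i^\top\beta^*,Z_i)|\le1/20$, and put

$$Q(v)=\frac1n\sum_{i=1}^n\chi_i\min\{(X_i^\top v)^2,1\},\qquad\mathcal V=\{v:\|v\|_2=1,\ \|v\|_1\le4\sqrt s\}.$$

By (F3) and (4), $\mathbf E[\chi_i\mid X_i]\ge c$. The Paley–Zygmund inequality then gives $\mathbf EQ(v)\ge c$ on $\mathcal V$. Symmetrization and contraction give

$$\mathbf E\sup_{\mathcal V}|Q-\mathbf EQ|\le C\sqrt{s\log(p)/n}\le C/C_1^2 .$$

For large $C_1$, the bounded differences inequality yields $\inf_{\mathcal V}Q\ge c/2$ with probability at least $1-1/p$. On this event, Lemma A.3(iv) implies

$$\langle\nabla L_n(\beta^*+rv)-\nabla L_n(\beta^*),v\rangle\ge c\min\{r,1\},\qquad v\in\mathcal V, \tag{16}$$

first for $0<r\le1$ and then, by convexity, for all $r>0$.

*The error bound.* Write $\widehat\beta-\beta^*=rv$ with $r>0$ and $\|v\|_2=1$, and let $\mathcal S$ be the support of $\beta^*$. Convexity, the optimality conditions and the gradient bound give

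$$0\le\langle\nabla L_n(\widehat\beta)-\nabla L_n(\beta^*),v\rangle\le\tfrac32\lambda\|v_{\mathcal S}\|_1-\tfrac12\lambda\|v_{\mathcal S^c}\|_1 .$$

Hence $v\in\mathcal V$, and (16) gives $c\min\{r,1\}\le\frac32\lambda\sqrt s\le3/(2C_1)$. For large $C_1$, this forces $r\le C_2\sqrt s\,\lambda$. The $\ell_1$-bound follows from $\|v\|_1\le4\sqrt s$. ∎

### Auxiliary Results

We use three standard facts.

**(F1)** For $x>0$, Binet's formula gives

$$-\frac1{12x^2}\le\Psi(x)-\log x+\frac1{2x}\le0,\qquad\frac1x+\frac1{2x^2}\le\Psi'(x)\le\frac1x+\frac1{x^2}.$$

Thus $x+\frac12\le J(x)\le x+1$, and $J(x)=1+x^2\Psi'(x+1)\ge1+x^2/(1+x)$.

**(F2)** A non-negative random variable $\Xi$ with log-concave density satisfies $\mathbf E\Xi^2\le2(\mathbf E\Xi)^2$ [8].

**(F3)** If $\Xi$ has a log-concave density, mean zero and variance one, then $\mathbf P(|\Xi|>x)\le Ce^{-cx}$ and $\mathbf P(|\Xi|\le x)\ge c\min\{x,1\}$ for all $x>0$, with universal constants [11, §5].

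**Lemma A.1** (Location of the negative curvature). *Let $t>0$, $\delta=1/(1+\phi)$, $W=2b+(1+\delta)/2$ and $U_1=W/(a-b)$. Then $-z_0(t)\ge\log(e^{U_1}-1)$.*

*Proof.* We first show that

$$\Lambda(b):=\Psi(b)+b\Psi'(b)\ge\log(2b+\tfrac12). \tag{17}$$

Put $x=1/(b+1)$. Since $\Lambda(b)=\Psi(b+1)+b\Psi'(b+1)$, (F1) gives

$$\Lambda(b)\ge\log(b+1)+1-x-\tfrac7{12}x^2 .$$

We have $2b+\frac12=(b+1)(2-\frac32x)$, and $\log v\le v-1-\frac12(1-v)_+^2$ for $v>0$. The difference of the two sides of (17) is therefore at least

$$\tfrac12x-\tfrac7{12}x^2+\tfrac12(\tfrac32x-1)_+^2 .$$

This is non-negative for $x\le2/3$. For $x\ge2/3$, it equals $\frac{13}{24}x^2-x+\frac12>0$. This proves (17).

Since $w/\theta=ab/(a-b)$, the definition of $z_0$ and (F1) give

$$-z_0=\Lambda(b)-\Psi(a)+\frac{J(b)+ab\Psi'(a)}{a-b}\ge\Lambda(b)-\log a+\frac{J(b)+b+1/2}{a-b}.$$

On the other hand, $1-e^{-U_1}\le U_1/(1+U_1/2)\le W/a$. By (17), $\log W\le\Lambda(b)+\delta/(1+4b)$. Therefore

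$$\log(e^{U_1}-1)\le\frac W{a-b}+\Lambda(b)+\frac\delta{1+4b}-\log a .$$

It remains to check that

$$\frac{(a-b)\delta}{1+4b}+\frac\delta2\le J(b)-b .$$

As $(a-b)\delta\le1-\delta$, the left side is at most $\max\{1/(1+4b),1/2\}$. This is at most $\max\{1-b,1/2\}$, which is at most $J(b)-b$ by (F1). ∎

**Lemma A.2** (A quadratic majorant). *For $r\ge1$ and $0\le\alpha\le1/2$,*

$$r-1-\log r\le\frac{(r-\alpha)^2}{(3.1-\alpha)^2}.$$

*Proof.* The claim is equivalent to $(3.1-\alpha)\sqrt{r-1-\log r}\le r-\alpha$. This is linear in $\alpha$, so it suffices to consider $\alpha=0$ and $\alpha=1/2$.

Let $d(r)$ be the right side of the stated inequality minus the left side. Then $d(1)>0$, and $d(r)\to\infty$ as $r\to\infty$. The only local minimum of $d$ is at the larger root of $2r(r-\alpha)=(3.1-\alpha)^2(r-1)$. For $\alpha=0$ this root is $3.3858\ldots$, where $d>0.026$. For $\alpha=1/2$ it is $2.5593\ldots$, where $d>0.007$. ∎

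**Lemma A.3** (Regularity, uniformly in the linear predictor). *For all $t,v,z\in\mathbb R$:*

*(i) $|\tau(t)-t|\le1/13$ and $c_\phi\le\tau'(t)\le C_\phi$.*

*(ii) $0\le\partial_vg(t+v,z)\le C_\phi e^{|v|}(1+|S(t,z)|)$.*

*(iii) Under $\mathbf P_t$, the sub-exponential norm of $g(t,Z)$ is at most $C_\phi$.*

*(iv) If $|S(t,z)|\le1/20$, then $v\{g(t+v,z)-g(t,z)\}\ge c_\phi\min\{v^2,1\}$.*

*Proof.* Let $t\ge0$ and $\bar I=1+\phi/4$. By (3), (4) and Gronwall's inequality, for all $u,u'$,

$$|\dot S(u,z)|\le|S(u,z)|+\bar I\le e^{|u-u'|}\{|S(u',z)|+\bar I\}. \tag{18}$$

(i) By (13) and $\sigma\le\mu$, we have $\mathbf E_tN\le(b+2q\mu^4)/(9.6+26b)\le1/26$. For $0\le u\le t$, $\mathbf E_tS(u,Z)=w(u)\{m(u)-m(t)\}\le0$. Hence $\mathbf E_t\dot S(u,Z)\ge I(u)\ge1/2$, and

$$(t-\tau)/2\le\mathbf E_tD=\mathbf E_tN\le1/26 .$$

Next, $\tau'=\mathbf E_t[gS]/\mathbf E_t\dot S(\tau,Z)_+$. By Theorem 1, the numerator lies in $[0.9I,1.1I]$. The denominator is at least $1/2$, and it is at most $C_\phi$ by (18).

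(ii) Combine the chain rule with (i) and (18).

(iii) We have $|g(t,Z)|\le|S(\tau,Z)|+N(t,Z)$. By (18) and (12), this is at most $C_\phi(1+|S(t,Z)|)+\xi/2$. Now apply (F3) to $S$, and the Gamma comparison of Step 2 to $\xi$.

(iv) We have

$$S(\tau,z)=\frac{w(\tau)}{w(t)}S(t,z)+\mathbf E_tS(\tau,Z),\qquad|\mathbf E_tS(\tau,Z)|=\mathbf E_tN(\tau,Z)\le\frac1{26}.$$

Since $w(\tau)/w(t)\le e^{1/13}$, it follows that $|S(\tau,z)|\le1/8$. By (18), $|S(u,z)|\le1/4$ for $|u-\tau|\le c_\phi$, and there $\dot S(u,z)\ge1/4$. By (i), $g(\cdot,z)$ has slope at least $c_\phi$ on an interval of radius $c_\phi$ around $t$. Monotonicity extends the bound to all $v$. ∎
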